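# Inference by Subsampling: The Vertex Sample Complexity of Sparse Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy and the maximum a posteriori (MAP) value of a dense Markov random field can be estimated from the field induced on a few random variables. For interactions of order $r\ge3$, existing guarantees require sets of $r-1$ variables to share many interactions, which excludes most sparse models. We determine the sampling rate needed without this requirement. For fields of bounded width whose $\ell$-wise codegrees are at most $\tau^{\ell-1}$, we show that: (i) the mean-field approximation has error $O(\sqrt\tau)$ per variable, and (ii) keeping each variable with probability $p$ preserves the free energy up to $O(\sqrt{\tau/p})$ per variable, at every temperature. No estimator achieves a better rate on this class. We also give necessary and sufficient conditions on a weighted hypergraph for mean-field inference to be consistent and, when it is, for subsampling to be consistent. The proof analyzes an algorithm that extends a solution on the sample to the whole field, one variable at a time.

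## I. Introduction

Markov random fields (MRFs) describe a joint distribution through interactions among small groups of variables. Two quantities are central to their use. The free energy, or log-partition function, is needed to evaluate likelihoods. The MAP value is its zero-temperature limit, and it includes the optimum of a constraint satisfaction problem (CSP). Both are hard to compute on large models. A simple remedy is to sample some variables, solve the induced model, and rescale. The number of variables needed is the *vertex sample complexity* [1]–[3].

This complexity is understood for dense models, but much less so for sparse models of higher order. Consider $n$ variables, each in $D$ interactions of order $r\ge3$. The sampling bound of Jain, Koehler and Mossel [3] and the mean-field bound of Jain, Koehler and Risteski [5] are vacuous unless $D\gg n^{r-2}$. The theorem of Barak, Hardt, Holenstein and Steurer [4] requires that many interactions remain after $r-1$ of their variables are fixed. None of these results applies to a *linear* hypergraph, where two interactions share at most one variable, whatever its degree. They leave open which sparse fields can be subsampled, and how far.

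We answer this question for fields of bounded width, that is, with bounded total interaction strength at each variable. Theorem 1 bounds the error of the mean-field approximation. Theorem 2 shows that a mean-field solution on the sample extends to the full model with little loss. Together they give our main result, Theorem 3.

**Theorem** (Subsampling sparse fields, informal). Fix the order and the alphabet, and let $\tau\ge1/n$. Suppose that, for every $\ell\ge1$, the interactions containing any $\ell$ given variables have total strength at most $\tau^{\ell-1}$. Let $F$ be the free energy, and let $F_p$ be its estimate from a sample of rate $p$. At every temperature,
$$\tfrac1n\,\mathbb E|F_p-F|=O\big(\sqrt{\tau/p}\big).$$

Thus $O(\tau n/\varepsilon^2)$ variables suffice for error $\varepsilon n$, and Theorem 5 shows that this is optimal among all estimators. On a $D$-regular linear hypergraph, $\tau=D^{-1/(r-1)}$. Such a model can therefore be thinned until its average degree is a constant. Theorem 4 shows that this threshold is correct for each such hypergraph of large degree, as part of a general characterization.

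### A. Related Work

Vertex sampling for dense Max-Cut began with [1]. Bounds of order $\varepsilon^{-4}$, up to a logarithm, followed in [2], [6], [7]. Recently, Bender and Krauthgamer [8] obtained $O(\varepsilon^{-2})$ for Max-Cut, and Bei and Wu [9] obtained it for dense CSPs of fixed arity. Dense CSPs of large arity are treated in [10]. Sparse graphs are treated in [4], [11], and [9] gives the sharp condition for Max-Cut. We claim no novelty for these cases. For the free energy, [3] uses $\tilde O(\varepsilon^{-8})$ samples for an error of order at least $\varepsilon n^{r/2}\|J\|_F$, where $J$ is the interaction tensor.

For pairwise fields, Basak and Mukherjee [12] proved that mean-field inference is consistent when $\|J\|_F^2=o(n)$. Eldan [13] and Augeri [14] bounded the mean-field error by the Gaussian or Rademacher complexity of the gradients of the energy. Our Theorem 1 follows Augeri's reduction, using the Gumbel bound of Hazan and Jaakkola [22], and supplies the complexity estimate for sparse hypergraphs.

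Our codegree assumption comes from probabilistic combinatorics. Conlon and Gowers [15] and Schacht [16] transferred extremal theorems to sparse random sets, and the container method [17], [18] uses this assumption to describe independent sets. Kozma and Samotij [19] proved a mean-field approximation for lower tails under conditions of the same kind. Here we treat arbitrary signed potentials at any temperature, with an additive error of optimal order.

Three further ideas are borrowed. Greedy assignment in random order is due to Mathieu and Schudy [7]. The thinning in Lemma 2 is the device that Katz and Trevisan used for locally decodable codes [20]. Symmetrization of a sample-dependent class, by enlarging it with a second sample, appears in [21].

## II. Preliminary Definitions

### A. Markov Random Fields

Fix integers $r,q\ge2$. A weighted hypergraph on $V=[n]$ is a family of nonempty sets $e\subseteq V$ with $|e|\le r$ and weights $w_e>0$. The *codegree* of a nonempty set $t\subseteq V$ is
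$$d(t)=\sum_{e\supseteq t}w_e .$$
An MRF on this hypergraph has potentials $\theta_e:[q]^e\to[-w_e,w_e]$ and energy $H(\sigma)=\sum_e\theta_e(\sigma_e)$. Its free energy at temperature $T>0$ is
$$F=T\log\Big(q^{-n}\sum_{\sigma\in[q]^V}\exp\big(H(\sigma)/T\big)\Big).$$
The factor $q^{-n}$ only shifts $F$ by a known constant. At $T=0$ we set $F=\max_\sigma H(\sigma)$.

### B. Sampled Fields

Let $S$ contain each vertex independently with probability $p\in(0,1]$. We rescale the induced energy as in [3],
$$H_p(\sigma)=\sum_{e\subseteq S}p^{1-|e|}\theta_e(\sigma_e),\qquad\sigma\in[q]^S .$$
The estimate $F_p$ is $1/p$ times the free energy of $H_p$ on $[q]^S$ at temperature $T$. In particular, $F_1=F$.

### C. Local Fields and Product Distributions

For $U\subseteq V$, let $\mathcal X(U)$ be the set of $x=(x_v)_{v\in V}$ with $x_v\in\mathbb R_+^q$, $\sum_ax_v(a)\le1$, and $x_v=0$ for $v\notin U$. We identify labels with unit vectors and extend the potentials multilinearly,
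$$\theta_e(x)=\sum_{\sigma\in[q]^e}\theta_e(\sigma)\prod_{u\in e}x_u(\sigma_u).$$
The *local field* of $v$ at rate $s$ is the vector $h^s_v(x)\in\mathbb R^q$ with entries
$$h_v^s(a;x)=\sum_{e\ni v}s^{1-|e|}\,\frac{\partial\theta_e(x)}{\partial x_v(a)} .$$
It is defined for every $v\in V$, does not depend on $x_v$, and is affine in each other $x_u$.

A *product distribution on $U$* is a $\mu\in\mathcal X(U)$ such that $\mu_v$ is a probability vector for all $v\in U$. Its variational objective at rate $s$ is
$$\mathcal L_s(\mu)=\sum_es^{-|e|}\theta_e(\mu)-\frac Ts\sum_{v\in U}\mathrm{KL}(\mu_v),\tag{1}$$
where KL is the relative entropy with respect to the uniform distribution. The *mean-field value* $F_p^*$ is the maximum of $\mathcal L_p$ over product distributions on $S$, and $F^*=F_1^*$. The Gibbs variational principle gives $F_p^*\le F_p$, with equality at $T=0$.

The value of the best response to a field $\xi\in\mathbb R^q$ is
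$$\varphi(\xi)=\max_\nu\big\{\langle\nu,\xi\rangle-T\,\mathrm{KL}(\nu)\big\},\tag{2}$$
where $\nu$ ranges over probability vectors. It equals $T\log\big(q^{-1}\sum_a\exp(\xi(a)/T)\big)$ for $T>0$ and $\max_a\xi(a)$ for $T=0$. It is 1-Lipschitz in the Euclidean norm.

Throughout, $A=r\sqrt{q\log(q+1)}$. Note that $A\ge r\ge2$.

## III. Variational Inference on Sparse Fields

We first reduce the free energy to an optimization over product distributions. We use two assumptions.

**AS1** (Bounded width). $d(\{v\})\le1$ for all $v\in V$.

**AS2** (Small codegrees). For some $\tau>0$, $d(t)\le\tau^{|t|-1}$ whenever $|t|\ge2$.

They limit how much the edges at a vertex can overlap. For $s\ge r\tau$ and any $v$,
$$\sum_{e,e'\ni v}w_ew_{e'}s^{1-|e\cap e'|}\le\sum_{e\ni v}w_e\sum_{t:\,v\in t\subseteq e}d(t)s^{1-|t|}\le\Big(1+\frac1r\Big)^{r-1}<3.\tag{3}$$
Also, $|F_p|$ and $|F_p^*|$ are at most $\sum_{e\subseteq S}p^{-|e|}w_e$. Hence AS1 gives
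$$\mathbb E|F_p|\le n,\qquad\mathbb E|F_p^*|\le n.\tag{4}$$

The following theorem is proved in Appendix A.

**Theorem 1.** Under AS1–AS2, for all $T\ge0$ and $p\in(0,1]$,
$$\mathbb E[F_p-F_p^*]\le16An\sqrt{\tau/p}.$$
In particular, $0\le F-F^*\le16An\sqrt\tau$.

The bound does not depend on the temperature, so it requires no decay of correlations. It also covers the sampled field, which need not satisfy AS1 itself.

**Remark 1** (Scope of the assumptions). AS1 is a normalization. If the width is $\beta$, dividing the potentials and the temperature by $\beta$ multiplies our error bounds by $\beta$. An $r$-uniform linear hypergraph with degrees at most $D$ and weights $1/D$ satisfies AS2 with $\tau=D^{-1/(r-1)}$. The complete $r$-uniform hypergraph of width one satisfies it with $\tau=(r-1)/(n-1)$. Section V removes AS2.

## IV. Inference on Growing Hypergraphs

Restricting a good solution to the sample shows that $F_p^*$ is not too small. The difficulty is to show that the sample has no solution much better than those of the full model. Algorithm 1 rules this out by converting any solution on the sample into a solution on $V$.

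**Algorithm 1** (Extension by growth)

1. Draw independent arrival times $\zeta_v$, uniform on $[0,1]$, and let $S_s=\{v:\zeta_v\le s\}$.
2. Choose a product distribution $\mu$ on $S_p$, as any function of $S_p$.
3. For each $v\notin S_p$, in order of arrival, put $s=\zeta_v$ and set $\mu_v$ to the maximizer in (2) for $\xi=h_v^s(\mu)$. At $T=0$, take the smallest maximizing label.
4. Return $\mu$.

An edge contributes to step 3 only when its last vertex arrives. After sorting, the extension thus takes linear time for fixed $r$ and $q$.

### A. Algorithm Guarantee

The analysis compares the best responses of sampled and unsampled vertices. The next lemma, proved in Appendix B, says that no solution on the sample can favor the sampled vertices by much.

**Lemma 1.** Assume AS1–AS2, let $r\tau\le s\le1$, and put $\delta_v=\mathbf 1\{v\in S_s\}$. Then
$$\mathbb E\sup_{x\in\mathcal X(S_s)}\sum_{v\in V}(\delta_v-s)\,\varphi\big(h_v^s(x)\big)\le16An\sqrt{\tau s(1-s)} .$$

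**Theorem 2.** Assume AS1–AS2, and let $T\ge0$ and $r\tau\le p\le1$. Let $\mu^s$ be the state of Algorithm 1 at time $s$. For any choice in step 2,
$$\mathbb E\,\mathcal L_1(\mu^1)\ge\mathbb E\,\mathcal L_p(\mu^p)-32An\sqrt{\tau(1-p)/p}.$$

*Proof.* Put $\Lambda(s)=\mathcal L_s(\mu^s)$ and $\Phi_v(s)=\varphi(h_v^s(\mu^s))$. These quantities are bounded on $[p,1]$, and the arrival times are almost surely distinct.

Between arrivals, only the rate in (1) changes. Multilinearity gives
$$\sum_{v\in S_s}\langle\mu^s_v,h_v^s(\mu^s)\rangle=\sum_e|e|\,s^{1-|e|}\theta_e(\mu^s).$$
Differentiating (1) and using (2), we obtain
$$\Lambda'(s)=-\frac1{s^2}\sum_{v\in S_s}\Big[\langle\mu_v^s,h_v^s(\mu^s)\rangle-T\,\mathrm{KL}(\mu^s_v)\Big]\ge-\frac1{s^2}\sum_{v\in S_s}\Phi_v(s).\tag{5}$$

When $v$ arrives at time $s$, it plays a best response, so $\Lambda$ jumps by exactly $\Phi_v(s)/s$. Let $\tilde\Phi_v(s)$ be the value of $\Phi_v(s)$ in the run where $v$ never arrives. This process is independent of $\zeta_v$, and it equals $\Phi_v(s)$ when $p<s\le\zeta_v$. The expected jump due to $v$ is therefore
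$$\int_p^1\frac{\mathbb E\tilde\Phi_v(s)}s\,ds=\int_p^1\frac{\mathbb E\big[\mathbf 1\{v\notin S_s\}\Phi_v(s)\big]}{s(1-s)}\,ds.\tag{6}$$

With $\delta_v=\mathbf 1\{v\in S_s\}$, we have
$$\frac{1-\delta_v}{s(1-s)}-\frac{\delta_v}{s^2}=-\frac{\delta_v-s}{s^2(1-s)} .$$
Adding the drift (5) and the jumps (6) thus gives
$$\mathbb E[\Lambda(1)-\Lambda(p)]\ge-\int_p^1\frac{\mathbb E\sum_v(\delta_v-s)\Phi_v(s)}{s^2(1-s)}\,ds .$$
Since $\mu^s\in\mathcal X(S_s)$, Lemma 1 bounds the numerator. The result follows from $\int_p^1s^{-3/2}(1-s)^{-1/2}ds=2\sqrt{(1-p)/p}$. ∎

### B. Vertex Sample Complexity

**Theorem 3.** Under AS1–AS2, for all $T\ge0$ and $p\in(0,1]$,
$$\frac1n\,\mathbb E|F_p-F|\le64A\sqrt{\frac\tau p}+\frac4{\sqrt{pn}} .$$

*Proof.* If $p<r\tau$, then $A\sqrt{\tau/p}\ge1$ and (4) suffices. Assume $p\ge r\tau$. Start Algorithm 1 from a maximizer of $\mathcal L_p$. Its output has objective at most $F^*$, so Theorems 1 and 2 give
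$$\mathbb EF_p\le F^*+48An\sqrt{\tau/p}.\tag{7}$$

Let $\mu^*$ attain $F^*$, and let $Z$ be the value of $\mathcal L_p$ at the restriction of $\mu^*$ to $S$. Then $Z\le F_p$ and $\mathbb EZ=F^*$. We bound the fluctuations of the two parts of $Z$ in (1).

The variables $p^{-|e|}\mathbf 1\{e\subseteq S\}$ have covariances $p^{-|e\cap e'|}-1$. By (3), the variance of the energy part is at most
$$\sum_{e\cap e'\neq\emptyset}w_ew_{e'}p^{-|e\cap e'|}\le3n/p .$$
Each $\mu_v^*$ is a best response to $h_v^1(\mu^*)$, whose entries lie in $[-1,1]$. Comparing it with the uniform distribution gives $T\,\mathrm{KL}(\mu_v^*)\le2$. So the entropy part has variance at most $4n/p$, and $\mathbb E|Z-F^*|\le4\sqrt{n/p}$.

Finally,
$$\mathbb E|F_p-F|\le\mathbb E[F_p-Z]+\mathbb E|Z-F^*|+(F-F^*).$$
We bound the first term by (7) and the last by Theorem 1. ∎

The proof also yields a solution of the full model. Since $\mathbb EF_p^*\ge\mathbb EZ=F^*$, optimizing on the sample and running Algorithm 1 gives a product distribution whose expected objective is within $48An\sqrt{\tau/p}$ of $F$, for $p\ge r\tau$.

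## V. Sharpness

### A. The Threshold of a Given Hypergraph

AS2 can fail because of a few exceptional edges. The following average is insensitive to them.

**Definition 1** (Overlap at rate $p$). Let $m_e(p)=\max\{p^{1-|t|}d(t):t\subseteq e,\ |t|\ge2\}$, with $m_e(p)=0$ if $|e|=1$. The overlap of the hypergraph is
$$\lambda(p)=\frac1n\sum_ew_e\min\{1,m_e(p)\}.$$

The next theorem is proved in Appendix C.

**Theorem 4.** Assume only AS1, and put $c_r=8^{-r}/2$.

(i) For all potentials, all $T\ge0$ and all $p\in(0,1]$,
$$\frac{F-F^*}n\le17A\,\lambda(1)^{\frac1{2r-1}},\qquad\frac{\mathbb E|F_p-F|}n\le65A\,\lambda(p)^{\frac1{2r-1}}+\frac4{\sqrt{pn}} .$$

(ii) For $q=2$, every $T\in[0,1]$ and every $p\in(0,1]$, some potentials satisfy
$$\frac{\mathbb EF_p-F}n\ge c_r\lambda(p)-\sqrt{\lambda(1)} .$$

(iii) For $q=2$ and $T=1$, some potentials satisfy $F-F^*\ge c_r\lambda(1)\,n$.

Under AS1, the sum $\sum_{u<v}d(\{u,v\})^2=\sum_ew_e\sum_{\{u,v\}\subseteq e}d(\{u,v\})$ lies between $n\lambda(1)$ and $\binom r2n\lambda(1)$. Theorem 4 therefore has the following consequence.

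**Corollary 1.** Consider a sequence of weighted hypergraphs of fixed order that satisfy AS1.

(a) $F-F^*=o(n)$ for every fixed alphabet, every temperature and all potentials if and only if $\sum_{u<v}d(\{u,v\})^2=o(n)$.

(b) Suppose that this condition holds, that $pn\to\infty$, and that $T\in[0,1]$. Then $\mathbb E|F_p-F|=o(n)$ for every fixed alphabet and all potentials if and only if $\lambda(p)\to0$.

Part (a) extends the criterion of [12] to every order and shows that only pairwise codegrees matter. For an $r$-uniform, $D$-regular linear hypergraph with weights $1/D$, we have $\lambda(p)=r^{-1}\min\{1,1/(p^{r-1}D)\}$. As $D\to\infty$, subsampling is thus consistent exactly when the sampled degree $p^{r-1}D$ diverges.

### B. A Lower Bound for All Estimators

Theorem 4 concerns the estimate $F_p$. The next result, proved in Appendix D, applies to any use of the sample. It matches Theorem 3 for fixed $r$ and $q$.

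**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $1/n\le\tau\le p\le c$ and $T=0$. Let $\hat F$ be any estimator that sees the weighted hypergraph, the set $S$, and the potentials of the edges inside $S$. Then some binary pairwise field satisfying AS1–AS2 has
$$\mathbb E|\hat F-F|\ge c\,n\sqrt{\tau/p}.$$

## VI. Conclusions

For fields of bounded width and fixed order and alphabet, the worst-case error of vertex sampling is of order $\sqrt{\tau/p}$ per variable. The overlap $\lambda$ decides whether mean-field inference is consistent on a given hypergraph and, when it is, how far that hypergraph can be subsampled.

Some finer questions remain. The hard instances of Theorem 5 are pairwise and at zero temperature, so smaller classes, such as linear hypergraphs with $r\ge3$, may converge faster above their threshold. We do not claim that the exponent in Theorem 4(i), or the dependence on $r$ and $q$, is optimal.

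## Appendix A: Proof of Theorem 1

The symbols $\chi_v$ and $\chi_{va}$ denote independent uniform signs. We use two standard inequalities.

*Vector contraction* [23]. If $\mathcal K\subset(\mathbb R^q)^B$ is compact and each $f_v:\mathbb R^q\to\mathbb R$ is 1-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_{\xi\in\mathcal K}\sum_{v\in B}\chi_vf_v(\xi_v)\le\sqrt2\;\mathbb E\sup_{\xi\in\mathcal K}\sum_{v\in B}\sum_a\chi_{va}\xi_v(a).\tag{8}$$

*Finite class bound* [25]. For $N$ vectors $y_i$ of Euclidean norm at most $M$,
$$\mathbb E\max_i\langle\chi,y_i\rangle\le M\sqrt{2\log N}.\tag{9}$$

**Lemma 2.** Assume AS1–AS2 and let $r\tau\le s\le1$. Let $U,B\subseteq V$ be random sets, independent of the signs, such that the pairs $(\mathbf 1\{v\in U\},\mathbf 1\{v\in B\})$ are independent over $v$. Suppose that $\mathbb P(v\in U)\le(1+1/r)s$ and $\mathbb P(v\in B)\le\eta$. Then
$$\mathbb E\sup_{x\in\mathcal X(U)}\sum_{v\in B}\sum_a\chi_{va}h_v^s(a;x)\le8An\sqrt{\tau\eta/r}.$$

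*Proof.* Put $s_0=r\tau$. Form $R$ by keeping each element of $U$ independently with probability $s_0/s$. Let $x^R$ be $x$ with its entries outside $R$ set to zero. The term of $h_v^s$ indexed by $e$ is linear in each of the $|e|-1$ vectors $x_u$, $u\in e\setminus\{v\}$. Hence
$$h_v^s(x)=\mathbb E_R\,h_v^{s_0}(x^R)\qquad\text{for all }x\in\mathcal X(U).$$
By Jensen's inequality, the quantity in the lemma is at most
$$\mathbb E\sup_{x\in\mathcal X(R)}\sum_{v\in B}\sum_a\chi_{va}h_v^{s_0}(a;x).\tag{10}$$

The sum is affine in each $x_u$, so its supremum is attained at one of the $(q+1)^{|R|}$ extreme points of $\mathcal X(R)$. For every $x\in\mathcal X(R)$,
$$|h_v^{s_0}(a;x)|\le X_v:=\sum_{e\ni v}s_0^{1-|e|}w_e\mathbf 1\{e\setminus\{v\}\subseteq R\}.$$
Apply (9) given $R$ and $B$, and then the Cauchy–Schwarz inequality. This bounds (10) by
$$\Big(2q\log(q+1)\cdot\mathbb E|R|\cdot\mathbb E\sum_{v\in B}X_v^2\Big)^{1/2}.\tag{11}$$

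Vertices enter $R$ independently, each with probability at most $(1+1/r)s_0$. So $\mathbb E|R|\le\frac32r\tau n$. Two edges through $v$ cover $|e|+|e'|-|e\cap e'|-1\le2r-2$ other vertices, so (3) gives
$$\mathbb EX_v^2\le\Big(1+\frac1r\Big)^{2r-2}\sum_{e,e'\ni v}w_ew_{e'}s_0^{1-|e\cap e'|}\le\Big(1+\frac1r\Big)^{3r-3}\le21 .$$
The variable $X_v$ depends only on vertices other than $v$, so it is independent of the event $v\in B$. Thus (11) is at most $n\sqrt{63\,q\log(q+1)\,r\tau\eta}\le8An\sqrt{\tau\eta/r}$. ∎

*Proof of Theorem 1.* The case $T=0$ is trivial, and the case $p<r\tau$ follows from (4). Otherwise, fix $S$ and let $\mathcal K$ be the convex hull of $\{(h_v^p(x))_{v\in S}:x\in\mathcal X(S)\}$. This set is compact.

Fix $\sigma\in[q]^S$. For a product distribution $\mu$ on $S$, define $\xi(\mu)\in\mathcal K$ by
$$\xi_v(\mu)=\int_0^1h_v^p\big(\mu+z(\sigma-\mu)\big)\,dz .$$
Since $h_v^p$ is the gradient of $H_p$ in $x_v$,
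$$H_p(\sigma)-H_p(\mu)=\sum_{v\in S}\langle\xi_v(\mu),\sigma_v-\mu_v\rangle .$$
For $T>0$, the maximizer in (2) is continuous in the field. By Brouwer's theorem, there is a $\mu$ such that every $\mu_v$ is the best response to $\xi_v=\xi_v(\mu)$. For this $\mu$,
$$H_p(\sigma)=p\,\mathcal L_p(\mu)+\sum_{v\in S}\big[\xi_v(\sigma_v)-\varphi(\xi_v)\big].$$
Consequently, for all $\sigma$,
$$H_p(\sigma)\le pF_p^*+g(\sigma),\qquad g(\sigma):=\max_{\xi\in\mathcal K}\sum_{v\in S}\big[\xi_v(\sigma_v)-\varphi(\xi_v)\big].$$
So $p(F_p-F_p^*)$ is at most the free energy of $g$.

Let $\gamma_v(a)$ be independent Gumbel variables of scale $T$. Choose their location so that $\mathbb E\max_a[\xi(a)+\gamma_v(a)]=\varphi(\xi)$ for all $\xi\in\mathbb R^q$. The free energy of $g$ is obtained by applying $\varphi$ to one coordinate of $\sigma$ at a time. Write each application as an expected maximum and move the expectations outside the maxima, as in [22]. This can only increase the value, so
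$$p(F_p-F_p^*)\le\mathbb E_\gamma\max_\sigma\Big[g(\sigma)+\sum_{v\in S}\gamma_v(\sigma_v)\Big]=\mathbb E_\gamma\max_{\xi\in\mathcal K}\sum_{v\in S}\big[f_v(\xi_v)-\mathbb E_\gamma f_v(\xi_v)\big],$$
where $f_v(\xi)=\max_a[\xi(a)+\gamma_v(a)]$.

The functions $f_v$ are independent and 1-Lipschitz. Symmetrization and (8) bound the last expression by
$$2\sqrt2\;\mathbb E_\chi\sup_{x\in\mathcal X(S)}\sum_{v\in S}\sum_a\chi_{va}h_v^p(a;x),$$
because taking a convex hull does not change the supremum of a linear function. Now average over $S$ and apply Lemma 2 with $U=B=S$ and $s=\eta=p$. This gives $\mathbb E[F_p-F_p^*]\le16\sqrt{2/r}\,An\sqrt{\tau/p}$, and $r\ge2$ finishes the proof. ∎

## Appendix B: Proof of Lemma 1

Independently for each $v$, let $\delta'_v=\delta_v$ with probability $1-1/r$, and otherwise draw $\delta_v'$ afresh from the Bernoulli$(s)$ distribution. Then $\mathbb E[\delta_v-\delta_v'\mid\delta]=(\delta_v-s)/r$. Define
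$$U=\{v:\delta_v=1\text{ or }\delta_v'=1\},\qquad B=\{v:\delta_v\ne\delta_v'\}.$$
By Jensen's inequality and $\mathcal X(S_s)\subseteq\mathcal X(U)$, the quantity in the lemma is at most
$$r\,\mathbb E\sup_{x\in\mathcal X(U)}\sum_{v\in B}(\delta_v-\delta_v')\,\varphi\big(h_v^s(x)\big).$$

The outcomes $(\delta_v,\delta_v')=(1,0)$ and $(0,1)$ both have probability $s(1-s)/r$. Given $U$ and $B$, the differences $\delta_v-\delta_v'$ for $v\in B$ are therefore independent uniform signs. The set $\mathcal X(U)$ is then fixed and the maps $h_v^s$ are deterministic, so (8) applies.

Since $\mathbb P(v\in U)=s+s(1-s)/r$, we may then use Lemma 2 with $\eta=2s(1-s)/r$. The resulting bound is
$$r\cdot\sqrt2\cdot8An\sqrt{2\tau s(1-s)/r^2}=16An\sqrt{\tau s(1-s)} .\qquad∎$$

## Appendix C: Proof of Theorem 4

*Part (i).* Let $\eta\in(0,1]$ and delete the edges with $m_e(p)>\eta^{r-1}$. Their total weight is at most $n\lambda(p)\eta^{1-r}$. This weight bounds the resulting change in $F$ and in $F^*$, and the expected absolute change in $F_p$.

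Every set $t$ with $|t|\ge2$ inside a remaining edge has $d(t)\le p^{|t|-1}\eta^{r-1}\le(\eta p)^{|t|-1}$. So the remaining field satisfies AS2 with $\tau=\eta p$, and Theorem 3 gives
$$\frac1n\,\mathbb E|F_p-F|\le2\lambda(p)\eta^{1-r}+64A\sqrt\eta+\frac4{\sqrt{pn}} .$$
Take $\eta=\lambda(p)^{2/(2r-1)}\le1$, or let $\eta\to0$ if $\lambda(p)=0$. The same argument with $p=1$ and Theorem 1 bounds $F-F^*$.

*Part (ii).* Use labels $\pm1$ and write $\sigma^t=\prod_{u\in t}\sigma_u$. Below, $t$ ranges over sets of size at least two. Draw independent uniform signs $\omega_t$ and set
$$\theta_e(\sigma)=2^{-r}w_e\sum_{t\subseteq e}\omega_t\sigma^t .\tag{12}$$
Then $|\theta_e|\le w_e$, and
$$H_p(\sigma)=\sum_ty_t\omega_t\sigma^t,\qquad y_t=2^{-r}\sum_{e:\,t\subseteq e\subseteq S}p^{1-|e|}w_e .$$
Put $Y_v=\sum_{e:\,v\in e\subseteq S}p^{1-|e|}w_e$, so that $\sum_{t\ni v}y_t\le Y_v$.

Generate $\sigma$ on $S$ in increasing order of the vertices. Draw $\sigma_v$ from the best response to the field $a\mapsto ag_v$, where
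$$g_v=\sum_{t:\,\max t=v}y_t\omega_t\sigma^{t\setminus\{v\}} .$$
The Gibbs variational principle and the chain rule for relative entropy give
$$pF_p\ge\sum_{v\in S}\mathbb E_\sigma\big[T\log\cosh(g_v/T)\big]\ge\sum_{v\in S}\frac{\mathbb E_\sigma g_v^2}{2(Y_v+1)} ,$$
where $T\log\cosh(g/T)$ means $|g|$ at $T=0$. The second inequality uses $|g_v|\le Y_v$, $T\le1$, and $\log\cosh z\ge z^2/(2+2|z|)$. This last bound follows by integrating $\tanh z\ge z/(1+z)$ for $z\ge0$.

The signs $\omega_t$ with $\max t=v$ are independent of the earlier labels. Averaging over $\omega$ and $S$ therefore gives
$$p\,\mathbb EF_p\ge\frac12\sum_t\mathbb E\,\frac{y_t^2}{Y_{\max t}+1}.\tag{13}$$

Write $m(t)=p^{1-|t|}d(t)$. Call $t$ *dominant* if $m(t)\ge m(t')$ for all $t'\subseteq t$ with $|t'|\ge2$. For a dominant $t$ and $v\in t$, we have $\mathbb E[y_t\mid t\subseteq S]=2^{-r}m(t)$. Grouping edges by their intersection with $t$ also gives
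$$\mathbb E[Y_v+1\mid t\subseteq S]=1+\sum_{e\ni v}p^{1-|e\cap t|}w_e\le2+2^{r-1}m(t)\le2^r\max\{1,m(t)\}.$$
By the Cauchy–Schwarz inequality given $t\subseteq S$, the expectation indexed by $t$ in (13) is at least
$$p^{|t|}\,8^{-r}m(t)\min\{1,m(t)\}=p\,8^{-r}d(t)\min\{1,m(t)\}.$$
Every edge of size at least two contains a dominant set with $m(t)=m_e(p)$. Summing over dominant sets yields
$$\mathbb E_{\omega,S}F_p\ge c_r\,n\lambda(p).\tag{14}$$

On the full hypergraph, $m_e(1)\le1$ by AS1, so $\sum_td(t)^2=\sum_ew_e\sum_{t\subseteq e}d(t)\le2^rn\lambda(1)$. By (9),
$$\mathbb E_\omega F\le\mathbb E_\omega\max_\sigma H(\sigma)\le2^{-r}\Big(2n\log2\sum_td(t)^2\Big)^{1/2}\le n\sqrt{\lambda(1)} .$$
Subtracting this from (14) shows that some $\omega$ satisfies the claim.

*Part (iii).* Use the potentials (12) with $T=1$. By (14) with $p=1$, some $\omega$ has $F\ge c_rn\lambda(1)$. For a product distribution $\mu$ with means $z_v\in[-1,1]$, AS1 and Pinsker's inequality give
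$$H(\mu)\le\sum_{|e|\ge2}w_e\max_{u\ne v\in e}|z_uz_v|\le\frac12\sum_vz_v^2\le\sum_v\mathrm{KL}(\mu_v).$$
Hence $F^*\le0$. ∎

## Appendix D: Proof of Theorem 5

We use the second moment method for planted partitions, as in [24]. Let $b=\kappa\sqrt{\tau/p}$, where $\kappa\le1$ is a small absolute constant. We choose $\kappa$ first, and then $c\le\kappa^2/2$ small enough.

Draw an Erdős–Rényi graph with edge probability $1/(8\tau n)$. Delete all edges that touch a vertex of degree above $1/\tau$, and call the result $G$. Give each edge weight $\tau$, so that AS1–AS2 hold. By Markov's inequality, each drawn edge survives with conditional probability at least $1/2$. The total weight $W$ therefore satisfies $W\le n/2$ and $\mathbb EW\ge(n-1)/32\ge n/64$.

Set $\theta_{uv}=\tau\omega_{uv}\sigma_u\sigma_v$. Under $P_0$, the signs $\omega_{uv}$ are independent and uniform. Under $P_1$, we draw a uniform $\sigma^*\in\{\pm1\}^V$ and then draw the signs independently with means $b\sigma_u^*\sigma_v^*$.

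*The values differ.* Under $P_0$, we have $F\ge0$, and (9) gives $\mathbb EF\le n\sqrt\tau$. So, for small $c$,
$$P_0(F\ge bn/256)\le256\sqrt p/\kappa\le2^{-16}.$$
Under $P_1$, the variable $Z=H(\sigma^*)\le F$ has $\mathbb EZ\ge bn/64$. Since $b^2\ge\tau$, it also has $\mathbb EZ^2\le b^2n^2/4+\tau n/2\le b^2n^2$. The Paley–Zygmund inequality gives
$$P_1(F\ge bn/128)\ge2^{-14}.$$

*The observations are close.* The pair $(G,S)$ has the same law under both hypotheses. Given it, the likelihood ratio of the observed signs is $\sum_Kb^{|K|}\prod_{e\in K}\omega_e$. Here $K$ ranges over the edge sets of $G[S]$ in which all degrees are even. Each such set is an edge-disjoint union of cycles. The second moment of the likelihood ratio under $P_0$ is thus
$$\sum_Kb^{2|K|}\le\prod_{\text{cycles }C\subseteq G[S]}\big(1+b^{2|C|}\big).$$
The conditional relative entropy is at most the logarithm of this quantity. The expected number of $\ell$-cycles in $G[S]$ is at most $(p/(8\tau))^\ell$. Hence the relative entropy between the two laws of the observation is at most $\sum_{\ell\ge3}(\kappa^2/8)^\ell$. For small $\kappa$, their total variation distance is at most $2^{-16}$.

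Let $\Omega$ be the event $\hat F\ge3bn/512$. The event $|\hat F-F|\ge bn/512$ has probability at least $P_0(\Omega)-2^{-16}$ under $P_0$, and at least $2^{-14}-P_1(\Omega)$ under $P_1$. These bounds sum to at least $2^{-15}$. So the expected error is at least $2^{-25}bn$ under one of the two distributions, and therefore for some fixed field. ∎

## References

[1] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, 1998.

[2] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.*, 2003.

[3] V. Jain, F. Koehler, and E. Mossel, "The vertex sample complexity of free energy is polynomial," *COLT*, 2018.

[4] B. Barak, M. Hardt, T. Holenstein, and D. Steurer, "Subsampling mathematical relaxations and average-case complexity," *SODA*, 2011.

[5] V. Jain, F. Koehler, and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective," *STOC*, 2019.

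[6] M. Rudelson and R. Vershynin, "Sampling from large matrices: an approach through geometric functional analysis," *J. ACM*, 2007.

[7] C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: go greedy," *SODA*, 2008.

[8] I. Bender and R. Krauthgamer, "Optimal sample complexity for Max-Cut," arXiv:2611.03205, 2026.

[9] X. Bei and W. Wu, "The optimizer's windfall: bounding hindsight gain under random restrictions," arXiv:2611.03468, 2026.

[10] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, and G. Malavolta, "A subsampling theorem for constraint satisfaction problems with large arity," arXiv:2608.00203, 2026.

[11] U. Feige and G. Schechtman, "On the optimality of the random hyperplane rounding technique for MAX CUT," *Random Struct. Algorithms*, 2002.

[12] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probab. Theory Relat. Fields*, 2017.

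[13] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[14] F. Augeri, "A transportation approach to the mean-field approximation," *Probab. Theory Relat. Fields*, 2021.

[15] D. Conlon and W. T. Gowers, "Combinatorial theorems in sparse random sets," *Ann. Math.*, 2016.

[16] M. Schacht, "Extremal results for random discrete structures," *Ann. Math.*, 2016.

[17] J. Balogh, R. Morris, and W. Samotij, "Independent sets in hypergraphs," *J. Amer. Math. Soc.*, 2015.

[18] D. Saxton and A. Thomason, "Hypergraph containers," *Invent. Math.*, 2015.

[19] G. Kozma and W. Samotij, "Lower tails via relative entropy," *Ann. Probab.*, 2023.

[20] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *STOC*, 2000.

[21] D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan, "Hypothesis set stability and generalization," *NeurIPS*, 2019.

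[22] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," *ICML*, 2012.

[23] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[24] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Relat. Fields*, 2015.

[25] P. Massart, "Some applications of concentration inequalities to statistics," *Ann. Fac. Sci. Toulouse Math.*, 2000.
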